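# Deciding cathoristic entailment

Claude

*Autonomous unpublished manuscript*

### Linear time for Horn premises, and the decidable quantifier prefixes

**Abstract.** Evans and Berger decide entailment in cathoristic logic in quadratic time, by evaluating the conclusion in the simplest model of the premise. We strengthen this theorem in two ways. First, linear time on a random access machine suffices, even when the premise is a Horn formula and the conclusion contains disjunctions. Second, we extend the theorem to quantified cathoristic logic over a countably infinite set of actions, and classify the quantifier prefixes of premises. With arbitrary positive conclusions, entailment is decidable for the prefixes $\exists^*\forall^*$, $\exists^*\forall\exists\forall^*$ and $\exists^*\forall\exists\exists$. It is undecidable for every other prefix.

## 1 Introduction

A description of a railway station contains at least three kinds of statement. There are facts: the train is at platform two, and nowhere else. There are rules: if the train can only be at platform one or two, then the gate is open. And there are general laws: everything is in exactly one place.

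Cathoristic logic, introduced by Evans and Berger [8], was designed for statements of the first kind. It has conjunction, modalities $\langle a\rangle$, and the *tantum* $!A$, which permits only the actions in the finite set $A$. The fact about the train is
$$\langle train\rangle\langle at\rangle(\langle two\rangle\top\land\,!\{two\}).$$
The rule needs an implication:
$$\langle train\rangle\langle at\rangle\,!\{one,two\}\;\to\;\langle gate\rangle(\langle open\rangle\top\land\,!\{open\}).$$
The law needs quantifiers over actions:
$$\forall x\exists y.\,\langle x\rangle\langle at\rangle(\langle y\rangle\top\land\,!\{y\}).$$

The decision theorem of [8, Section 6.5] covers facts. It says that $\phi\models\psi$ exactly when $\psi$ holds in the simplest model of $\phi$, and that this can be checked in quadratic time. For the logic with negation, and hence with implication, that paper offers an exponential procedure. For the quantified logic it offers none. We ask how fast the decision procedure can be made, and how far it can be extended.

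### 1.1 Facts and rules

A formula is *positive* if it is built from the cathoristic operators, disjunction and quantifiers. *Horn* formulae extend quantifier-free cathoristic logic by implications with quantifier-free positive antecedents. Section 3 gives the grammars.

**Theorem 1.** *Let $\eta$ be a Horn formula and $\alpha$ a quantifier-free positive formula, of total size $n$. A deterministic random access machine can decide in time $O(n)$ whether $\eta\models\alpha$. Within the same time it constructs the simplest model of $\eta$, if $\eta$ is satisfiable.*

In particular, entailment in plain cathoristic logic takes linear time. Theorem 3 will show that, within the quantifier-free logic with negation, the method of simplest models extends no further than Horn formulae.

### 1.2 General laws

The *prefix* of a prenex sentence is its sequence of quantifiers, a word over $\{\forall,\exists\}$.

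**Theorem 2.** *Let the set of actions be countably infinite. Consider the problem whether $\phi\models\psi$, where $\phi$ is a prenex sentence of quantified cathoristic logic and $\psi$ is a positive sentence.*

1. *The problem is decidable when the prefix of $\phi$ lies in $\exists^*\forall^*$, $\exists^*\forall\exists\forall^*$ or $\exists^*\forall\exists\exists$.*
2. *For every other prefix it is r.e.-complete, even if $\psi$ is existential and has no disjunction.*
3. *It is PSPACE-complete for the class $\exists^*\forall^*$, and not elementary for the prefix $\forall\exists\forall$.*

The delicate case is $\exists^*\forall\exists\exists$. Such a premise introduces two unary Skolem functions, and the first-order theory of two unary functions is undecidable. The premise can also use the tantum to make these functions injective, or to force cycles. Nevertheless, whenever there is a countermodel, there is one whose Skolem functions have finite treewidth. Appending one more quantifier, of either kind, makes the problem undecidable.

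### 1.3 Outline

Section 2 collects the results we quote, and Section 3 defines the logics. Section 4 proves Theorem 1. Section 5 extends simplest models to quantified premises. Sections 6 and 7 prove parts 1 and 2 of Theorem 2. Related work and open problems follow, and the appendix proves part 3.

## 2 Mathematical preliminaries

**Machines.** We use the unit-cost random access machine with words of logarithmic length. The size of a formula counts its symbols, including the members of tantum sets. In an input of size $n$, actions are numbered by integers below $n$. Names given as strings over a fixed alphabet can be so numbered in time linear in their total length.

**Model theory.** We use the following standard facts [12]. Every infinite structure in a finite signature has an $\aleph_1$-saturated elementary extension. In such an extension, every finitely satisfiable set of formulae with countably many parameters is realised.

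An element is *algebraic* if it belongs to a finite set definable without parameters. There are countably many algebraic elements. A finite set definable with algebraic parameters consists of algebraic elements.

In a finite signature of relations and constants, there are finitely many types of quantifier rank $q$ over a finite set of parameters, and each is defined by a formula. Two elements have the same such type exactly when Duplicator wins the corresponding $q$-round Ehrenfeucht–Fraïssé game.

**Treewidth.** The *Gaifman graph* of a structure joins two elements if they occur together in a tuple of a relation, or of the graph of a function. We say that a structure has treewidth at most $k$ if every finite subgraph of its Gaifman graph does. For countable graphs this is equivalent to having a tree decomposition of width at most $k$ [20].

**Fact 1** (Courcelle [6], using Rabin [15]). *Given $k$ and a first-order sentence, one can decide whether the sentence has a countably infinite model of treewidth at most $k$.*

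Courcelle's procedure codes structures by labelled binary trees. The requirement that the model be infinite is harmless, since infinity of a set of nodes is definable in the monadic second-order logic of the binary tree.

**Undecidable problems.** Two problems are known to be r.e.-complete.

- The word problem for finite monoid presentations with two generators, where the presentation is part of the input [14, 10].
- The non-existence of a tiling of $\mathbb N^2$ that respects given horizontal and vertical matching relations and has a given tile at the origin [1].

## 3 Cathoristic logic

### 3.1 Syntax

Fix a countably infinite set $\Sigma$ of actions. A term $t$ is an action or a variable, and $A,B$ range over finite sets of terms. *Quantified cathoristic logic* [8, Section 10] has the formulae
$$\phi::=\top\mid\phi\land\phi\mid\langle t\rangle\phi\mid\;!A\mid\exists x.\phi\mid\forall x.\phi .$$
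*Cathoristic* formulae are those without variables or quantifiers. *Positive* formulae may also use $\lor$. *Horn* formulae have no variables and are given by
$$\eta::=\top\mid\eta\land\eta\mid\langle a\rangle\eta\mid\;!A\mid\alpha\to\eta ,$$
where $\alpha$ is positive and has no variables.

We write $\bot$ for $!\emptyset\land\langle a\rangle\top$. Horn formulae thus include the negation $\alpha\to\bot$ of a positive formula. They also include the box modality, since $[a]\eta$ is $\langle a\rangle\top\to\langle a\rangle\eta$.

For a word $u=t_1\cdots t_k$ we abbreviate $\langle t_1\rangle\cdots\langle t_k\rangle$ to $\langle u\rangle$. A *path formula* has the form $\langle u\rangle\top$ or $\langle u\rangle!A$.

### 3.2 Semantics

Cathoristic models are deterministic, and unfolding a model does not change the formulae it satisfies. So we can name states by the words that reach them.

**Definition 1.** A *model* is a pair $\mathfrak M=(S,\lambda)$. Here $S\subseteq\Sigma^*$ is non-empty and prefix-closed, and each $\lambda(p)$, for $p\in S$, is $\Sigma$ or a finite subset of $\Sigma$. We require *admissibility*: $pa\in S$ implies $a\in\lambda(p)$.

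The formula $\langle a\rangle\phi$ holds at $p$ if $pa\in S$ and $\phi$ holds at $pa$. The formula $!A$ holds at $p$ if $\lambda(p)\subseteq A$. Connectives are classical, and quantifiers range over $\Sigma$. We write $\mathfrak M\models\phi$ if $\phi$ holds at the empty word $\varepsilon$.

By determinism, $\langle t\rangle$ distributes over $\land$ and $\lor$, and commutes with quantifiers that do not bind $t$. Hence every positive formula can be rewritten as a prenex formula whose matrix is built from path formulae by $\land$ and $\lor$. No new disjunctions are needed.

The simulation order of [8] now reads as follows: $(S,\lambda)\preceq(S',\lambda')$ if $S'\subseteq S$ and $\lambda(p)\subseteq\lambda'(p)$ for all $p\in S'$. The *simplest model* of a formula is its $\preceq$-greatest model, if there is one.

**Lemma 1.** *If $\psi$ is a positive sentence, $\mathfrak M\preceq\mathfrak N$ and $\mathfrak N\models\psi$, then $\mathfrak M\models\psi$.*

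*Proof.* This is immediate for path formulae, and is preserved by $\land,\lor,\exists,\forall$. ∎

## 4 A linear-time decision procedure

### 4.1 The procedure

We are given $\eta$ and $\alpha$. The *address* of an occurrence of a subformula is the word formed by the modalities above it. An occurrence is a *query* if it lies within $\alpha$ or within the antecedent of an implication. All other occurrences are *claims*.

The procedure maintains a pair $(S,\lambda)$. Initially $S=\{\varepsilon\}$ and $\lambda$ is constantly $\Sigma$. It *asserts* the claim $\eta$, and then applies the following rules, where $p$ is the address of the occurrence concerned. Each occurrence is asserted or *verified* at most once.

- When a conjunction is asserted, assert both conjuncts.
- When $\langle a\rangle\eta'$ is asserted, add $pa$ to $S$ and assert $\eta'$.
- When $!A$ is asserted, replace $\lambda(p)$ by $\lambda(p)\cap A$.
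- When $\alpha'\to\eta'$ is asserted and $\alpha'$ is verified, assert $\eta'$.
- Verify a query $\top$ when $p\in S$, and a query $!B$ when $\lambda(p)\subseteq B$.
- Verify a query conjunction when both parts are verified, a disjunction when one part is, and $\langle a\rangle\alpha'$ when $\alpha'$ is.

It stops when no rule applies. Theorem 1 follows from the next two lemmas.

**Lemma 2.** *If the final pair $(S,\lambda)$ is not admissible, then $\eta$ is unsatisfiable. Otherwise it is the simplest model of $\eta$, and $\eta\models\alpha$ exactly when $\alpha$ has been verified.*

**Lemma 3.** *The procedure, including the test for admissibility, can be run in time $O(n)$.*

### 4.2 Proof of Lemma 2

The set $S$ remains prefix-closed and contains the address of every asserted or verified occurrence. For a query $!B$, this is because $\lambda(p)$ is infinite until a tantum is asserted at $p$.

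Let $(S',\lambda')$ be any model of $\eta$. Every rule preserves the following invariant:

- $S\subseteq S'$, and $\lambda'(p)\subseteq\lambda(p)$ for all $p\in S$;
- every asserted or verified occurrence holds in $(S',\lambda')$ at its address.

So if $\eta$ has a model, then $pa\in S$ implies $a\in\lambda'(p)\subseteq\lambda(p)$, and the final pair is admissible.

Suppose that the final pair $\mathfrak N$ is admissible. By structural induction, a query with address $p\in S$ is verified exactly when it holds in $\mathfrak N$ at $p$. By a second structural induction, every asserted claim holds in $\mathfrak N$ at its address. In the case of $\alpha'\to\eta'$, if $\alpha'$ holds then it was verified, so $\eta'$ was asserted.

Thus $\mathfrak N\models\eta$. The invariant shows that $\mathfrak N$ is the simplest model. By Lemma 1, $\eta\models\alpha$ exactly when $\mathfrak N\models\alpha$. ∎

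### 4.3 Proof of Lemma 3

We first build a tree $Q$. Its nodes are all addresses, and all words $pa$ such that $a$ belongs to a tantum set at address $p$.

We process one node $p$ at a time, holding the list of maximal occurrences with address $p$. We descend through their Boolean connectives and collect the occurrences of actions in the modalities and tantum sets that we meet. We group these by action in a global array of $n$ buckets, and create one child of $p$ for each non-empty bucket. The bodies of the modalities are passed to the corresponding children. We then clear only the buckets that were used.

Each symbol is handled once, so this takes time $O(n)$. Afterwards each subformula occurrence points to its address, and each occurrence of an action $a$ at $p$ points to $pa$.

Using a worklist, the rules that do not involve a tantum cost constant time per occurrence.

It remains to handle the tantum. Once $\lambda(p)$ is finite, we store it as a list of marked children of $p$, with its length $m_p$. For each unverified query $!B$ at $p$ we store the count $|B\cap\lambda(p)|$. These queries are kept in doubly linked buckets, indexed by their counts. Each child $pa$ has a list of the queries at $p$ that contain $a$.

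We have $\lambda(p)\subseteq B$ exactly when the count of $!B$ equals $m_p$. So after each assertion of a tantum at $p$, we verify and remove the queries in bucket $m_p$.

The first assertion $!A$ at $p$ initialises these data. Its cost is linear in $1+|A|$ plus the total size of the tantum queries at $p$.

A later assertion $!A$ flags the members of $A$, scans $\lambda(p)$, and deletes the unflagged elements. Scanning the survivors is charged to $A$. Each element $a$ is deleted at most once. Its deletion moves each unverified query on the list of $pa$ down one bucket, which is charged to the occurrence of $a$ in that query.

The total cost is $O(n)$. One traversal of $Q$ then tests admissibility. ∎

### 4.4 The limit of simplest models

**Theorem 3.** *For a formula $\chi$ of quantifier-free cathoristic logic with negation, the following are equivalent.*

1. *$\chi$ is equivalent to a Horn formula.*
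2. *For every cathoristic $\phi$, the formula $\chi\land\phi$ is unsatisfiable or has a simplest model.*

*Proof.* Lemma 2 shows that (1) implies (2).

Assume (2). Since $\langle a\rangle\neg\xi$ is equivalent to $\langle a\rangle\top\land\neg\langle a\rangle\xi$, the formula $\chi$ is a Boolean combination of a finite set $P$ of path formulae. Let $\eta$ be the conjunction of all implications $\bigwedge P'\to\pi$ that $\chi$ entails, where $P'\subseteq P$ and $\pi\in P\cup\{\bot\}$. Then $\eta$ is Horn and $\chi\models\eta$.

Conversely, let $\mathfrak M\models\eta$, and let $\phi$ be the conjunction of the members of $P$ true in $\mathfrak M$. The implication $\phi\to\bot$ is not a conjunct of $\eta$, so $\chi\land\phi$ has a simplest model $\mathfrak N$. If $\pi\in P$ holds in $\mathfrak N$, then $\chi\land\phi\models\pi$ by Lemma 1. So $\phi\to\pi$ is a conjunct of $\eta$, and $\mathfrak M\models\pi$. Thus $\mathfrak M$ and $\mathfrak N$ agree on $P$, and $\mathfrak M\models\chi$. ∎

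## 5 Simplest models for quantified premises

An existential quantifier makes a choice, so a quantified premise need not have a simplest model. It does have one once its choices are fixed.

Let $\phi$ be a prenex sentence of quantified cathoristic logic, with universal variables $\bar x$, and let $\psi$ be a positive sentence. Replace the existential variables of $\phi$ by Skolem terms. The matrix becomes
$$\bigwedge_{u\in W}\langle u\rangle\top\;\land\bigwedge_{(u,A)\in T}\langle u\rangle!A .$$
We take $W$ to be a finite prefix-closed set of words of terms, containing $\varepsilon$ and the word $u$ of every pair $(u,A)\in T$. We write $u[\bar a]$, $t[\bar a]$ and $A[\bar a]$ for values under $\bar x\mapsto\bar a$.

Our first-order signature consists of the Skolem symbols and the actions occurring in $\phi$ and $\psi$. A *Skolem structure* $\mathfrak A$ has universe $\Sigma$ and interprets each action by itself.

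**Definition 2.** Let $\mathsf{simpl}(\phi,\mathfrak A)=(S,\lambda)$, where
$$S=\{u[\bar a]\mid u\in W,\ \bar a\text{ arbitrary}\},\qquad
\lambda(p)=\bigcap\{A[\bar a]\mid (u,A)\in T,\ u[\bar a]=p\}.$$
The empty intersection is $\Sigma$. We call $\mathfrak A$ *coherent* if this pair is admissible.

These notions are first-order. Equality of words is read letter by letter, and is false for words of different lengths. Membership in a finite set of terms is a disjunction of equations. The formula
$$\mathsf{Allow}_{u,t}(\bar x)\;=\bigwedge_{(u',A')\in T}\forall\bar y.\,\big(u[\bar x]=u'[\bar y]\to t[\bar x]\in A'[\bar y]\big)$$
says that $t[\bar x]\in\lambda(u[\bar x])$. Let $\mathsf{Coh}$ say that the action constants are distinct, and that $\forall\bar x.\,\mathsf{Allow}_{u,t}(\bar x)$ for every $ut\in W$. A Skolem structure is coherent exactly when it satisfies $\mathsf{Coh}$.

Write $\psi$ in terms of path formulae, and obtain $\psi^*$ by the replacements
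$$(\langle w\rangle\top)^*=\bigvee_{u\in W}\exists\bar x.\;w=u[\bar x],$$
$$(\langle w\rangle!B)^*=\bigvee_{(u,A)\in T}\exists\bar x.\Big(w=u[\bar x]\land\bigwedge_{t\in A}\big(t[\bar x]\in B\lor\neg\mathsf{Allow}_{u,t}(\bar x)\big)\Big).$$

**Theorem 4.** *The following are equivalent.*

1. *$\phi\models\psi$.*
2. *$\mathsf{simpl}(\phi,\mathfrak A)\models\psi$ for every coherent Skolem structure $\mathfrak A$.*
3. *$\mathsf{Coh}\land\neg\psi^*$ has no infinite model.*

*Proof.* If $\mathfrak A$ is coherent, then $\mathsf{simpl}(\phi,\mathfrak A)$ is a model of $\phi$, with witnesses given by the Skolem functions. So (1) implies (2).

Conversely, let $(S',\lambda')\models\phi$. Choose Skolem functions that witness this, and let $(S,\lambda)$ be the pair they define. Then $S\subseteq S'$, and $\lambda'(p)\subseteq\lambda(p)$ for $p\in S$. Hence $(S,\lambda)$ is admissible, and Lemma 1 shows that (2) implies (1).

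Since $\Sigma$ is infinite, $\lambda(p)\subseteq B$ holds exactly when some set $A[\bar a]$ is imposed at $p$, and each of its members lies in $B$ or outside $\lambda(p)$. So for coherent $\mathfrak A$ we have $\mathsf{simpl}(\phi,\mathfrak A)\models\psi$ exactly when $\mathfrak A\models\psi^*$. By the Löwenheim–Skolem theorem, every infinite model of $\mathsf{Coh}$ is elementarily equivalent to a coherent Skolem structure. Thus (2) and (3) are equivalent. ∎

Condition (3) says that a recursive set of first-order sentences is inconsistent. So entailment is recursively enumerable for every prefix.

## 6 The decidable prefixes

For a prefix in $\exists^*\forall^*$ or $\exists^*\forall\exists\forall^*$, the signature has constants and at most one unary function. Each component of the Gaifman graph then has at most one cycle, so every structure has treewidth at most 2. Theorem 4 and Fact 1 give a decision procedure.

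For the remaining class we prove the following.

**Theorem 5.** *Let the prefix of $\phi$ lie in $\exists^*\forall\exists\exists$. If $\mathsf{Coh}\land\neg\psi^*$ has an infinite model, then it has a countably infinite model of finite treewidth.*

This completes part 1 of Theorem 2. We enumerate the valid entailments and, in parallel, apply Fact 1 with $k=1,2,\dots$. Exactly one of the two searches succeeds.

### 6.1 Cells and blocks

The signature now has constants and two unary functions $f,g$. Fix an infinite $\aleph_1$-saturated model $\mathfrak A$ of $\mathsf{Coh}\land\neg\psi^*$, and let $K$ be its set of algebraic elements. The set $K$ contains the constants and is closed under $f$ and $g$.

The *cell* of $a$ is the triple $(a,f(a),g(a))$. Its entries are its *vertices*, and $a$ is its *owner*. If $X$ is the cell of $a$, we write $u[X]$ for $u[a]$, and likewise for terms and sets.

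We replace $f,g$ by the ternary relation $\mathsf{Cell}$. We also add unary predicates $\mathsf{No}_{u,t}$, interpreted in $\mathfrak A$ by $\neg\mathsf{Allow}_{u,t}$, for the finitely many pairs $(u,t)$ occurring in $\mathsf{Coh}$ or $\psi^*$. Then $\psi^*$ can be written as a prenex sentence $\psi^+$ whose matrix is built by $\land$ and $\lor$ from equality, $\mathsf{Cell}$ and the $\mathsf{No}$ predicates. Let $q$ be its number of quantifiers, and put $L=2^{q+1}+1$.

Two cells are *adjacent* if they share at least two distinct vertices. A *block* is a connected component of this relation, and $\beta(a)$ is the block containing the cell of $a$. An *exit* of a set of cells is a vertex of one of them whose own cell is not in the set.

The next lemma is where we use that there are only two functions.

**Lemma 4.** *A connected set of cells has at most two exits, and treewidth at most 8.*

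*Proof.* A counterexample to either claim would have a finite connected subset that is also a counterexample. So list the cells as $X_1,\dots,X_m$, with each later cell adjacent to an earlier one, called its parent.

The first cell has at most three vertices, and each later cell adds at most one. So there are at most $m+2$ vertices. Of these, $m$ are owners. Hence there are at most two exits, and at most two of the later cells add no vertex.

Let $Z$ consist of the vertices of these exceptional cells. Every other later cell has all its old vertices in its parent. So the bags $X_i\cup Z$, linked by the parent relation, form a tree decomposition. Each bag has at most nine elements. ∎

A cell is *algebraic* if its owner is in $K$. All its vertices are then in $K$. For $a\notin K$, let $\gamma(a)$ be the connected component of the cell of $a$ among the non-algebraic cells. Every vertex of $\gamma(a)$ that lies in $K$ is an exit. Moreover:

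$(*)$ If $\gamma(a)$ has an exit $e\notin K$, then $\gamma(a)=\beta(a)$, and hence $\beta(e)\ne\beta(a)$.

Indeed, if $\gamma(a)\neq\beta(a)$, then one of its cells is adjacent to an algebraic cell. This gives $\gamma(a)$ two exits in $K$, and by Lemma 4 it has no other.

### 6.2 A tree-like countermodel

We would like to unravel $\mathfrak A$ into a tree of blocks. The obstacle is that algebraic elements cannot in general be duplicated, and there may be infinitely many of them. We use saturation to get by with finitely many shared elements.

**Pieces.** Let $a\notin K$. A *copy* of $\gamma(a)$ is obtained by replacing its vertices outside $K$ with fresh ones, and keeping those in $K$. Each vertex and cell of the copy has its original as its *label*. The copy of $a$ is the *root*.

Let $P_1(a)$ be a copy of $\gamma(a)$. Let $P_{i+1}(a)$ be a copy of $\gamma(a)$ in which, for each exit $e\notin K$, the copy of $e$ is identified with the root of a fresh copy of $P_i(e)$.

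The *piece* of $a$ is $P(a)=P_L(a)$. Its exits outside $K$ are its *open ends*. Let $D_a$ consist of the constants and the vertices of $P(a)$ in $K$. By Lemma 4, $D_a$ is finite.

**Representatives.** Let $a\notin K$, and consider the cells of $\gamma(a)$ that contain $a$. The *local type* of such a cell consists of its equality type over $D_a\cup\{a\}$ and the $\mathsf{No}$ predicates true of its owner. There are finitely many local types. So for some $k$, each of those that occur is realised within $k$ adjacency steps of the cell of $a$.

Let $\chi_a(x)$ be a first-order formula, with parameters in $D_a$, which says:

- (i) $x$ has the same type of quantifier rank $q$ over $D_a$ as $a$;
- (ii) each of these local types, with $x$ in place of $a$, is realised by a cell within $k$ adjacency steps of the cell of $x$.

For $a\in K$, let $\chi_a(x)$ be $x=a$.

Every element $a$ satisfies $\chi_a$, and all parameters lie in the countable set $K$. By saturation, there is a finite set $R$ such that every element satisfies $\chi_a$ for some $a\in R$. Otherwise the set of all formulae $\neg\chi_a$ would be realised.

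For each element $e$, choose $e^\circ\in R$ with $\chi_{e^\circ}(e)$. Let $D$ be the finite subset of $K$ consisting of the constants, $R\cap K$, and the sets $D_a$ for $a\in R\setminus K$. If $e\notin D$, then $e^\circ\notin K$. Since $\mathfrak A$ is infinite, $R\setminus K$ is non-empty.

**The core.** The *core* consists of all algebraic cells in the blocks $\beta(d)$, for $d\in D$. Its vertices and cells are their own labels. We count it as a piece, whose open ends are its exits.

An open end $e$ of the core lies in $K$, so its cell is algebraic. That cell is not in the core, and therefore $\beta(e)$ is none of the blocks $\beta(d)$. In particular $e\notin D$.

**The structure $\mathfrak B$.** Start with the core and, for every $a\in R\setminus K$, infinitely many fresh copies of $P(a)$, called *seeds*. At each open end, with label $e$, attach a fresh copy of $P(e^\circ)$ by identifying its root with the open end. Repeat for $\omega$ stages, and call the result $\mathfrak B$.

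We call a vertex at which a root has been identified a *joint*, whether this happened inside a piece or between pieces. A joint between pieces has the label $e$ on the parent's side and $e^\circ$ on the child's side. By (i), these satisfy the same $\mathsf{No}$ predicates. So we can interpret the $\mathsf{No}$ predicates in $\mathfrak B$ according to labels. Constants are interpreted as in $\mathfrak A$.

Every vertex of $\mathfrak B$ owns exactly one cell, so $f$ and $g$ are total functions on $\mathfrak B$. We need three facts about this structure.

**Lemma 5.** *$\mathfrak B$ has finite treewidth.*

**Lemma 6.** *If $b\in\mathfrak B$ does not satisfy $\mathsf{No}_{u,t}$, then $\mathfrak B\models\mathsf{Allow}_{u,t}(b)$.*

**Lemma 7.** *If $\mathfrak B\models\psi^+$, then $\mathfrak A\models\psi^+$.*

*Proof of Theorem 5.* For $ut\in W$, the predicate $\mathsf{No}_{u,t}$ is empty in $\mathfrak A$, and so in $\mathfrak B$. By Lemma 6, $\mathfrak B\models\mathsf{Coh}$.

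Suppose $\mathfrak B\models\psi^*$. By Lemma 6, $\neg\mathsf{Allow}_{u,t}$ implies $\mathsf{No}_{u,t}$ in $\mathfrak B$. These formulae occur only positively, so $\mathfrak B\models\psi^+$. Lemma 7 then gives $\mathfrak A\models\psi^*$, a contradiction.

By Lemma 5, any countably infinite elementary substructure of $\mathfrak B$ is as required. ∎

### 6.3 Proofs of Lemmas 5, 6 and 7

*Proof of Lemma 5.* Delete $D$ and the exits of the blocks $\beta(d)$, for $d\in D$. This removes finitely many vertices.

A vertex common to two blocks is an exit of at least one of them. So what remains of the core is a disjoint union of parts of blocks. The rest of $\mathfrak B$ consists of parts of copies of sets $\gamma(a)$, joined in a forest at single vertices. By Lemma 4 the remaining graph has treewidth at most 8. Adding the deleted vertices to every bag proves the lemma. ∎

*Proof of Lemma 6.* Let $X$ be the cell of $b$. Let $X'$ be a cell of $\mathfrak B$ and let $(u',A')\in T$, with $u[X]=u'[X']$. We must show that $t[X]\in A'[X']$.

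Both the hypothesis and the conclusion depend only on the equality type of $(X,X')$ over the constants. So it suffices to find a pair of cells in $\mathfrak A$ with this equality type, whose owners satisfy the same $\mathsf{No}$ predicates as those of $X$ and $X'$. We do this in the first two cases below, and argue directly in the third.

**Case 1: both cells lie in the core, or in the same copy of some $\gamma(a)$.** Their labels form such a pair.

**Case 2: the cells contain a common joint, and lie on opposite sides of it.** Let $Y$ be the label of the cell on the parent's side, and let $e$ be the label of the joint on that side. Then $Y\notin\beta(e)$, by $(*)$ or by the definition of the core.

If the joint is inside a piece, let $U$ be the label of the other cell. If it is between pieces, let $U$ be a cell that (ii) provides for the local type of that label. Either way $U$ contains $e$ and belongs to $\beta(e)$. Hence $Y$ and $U$ are not adjacent, and share only $e$.

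The two cells of $\mathfrak B$ likewise share only the joint. Any further common vertex would lie in $D$. It would then be common to $Y$ and $U$, and different from $e$, since $e\notin D$.

Each of the two cells has the same equality type over the constants as its counterpart, with the joint in the positions of $e$. Their owners also satisfy the same $\mathsf{No}$ predicates. So $Y$ and $U$, in the appropriate order, form the required pair.

**Case 3: neither of the above.** Then all common vertices of $X$ and $X'$ lie in $D$. Each letter of $p=u[X]=u'[X']$ is a constant or a common vertex, so $p$ is a word over $D$. Let $Y,Y'$ be the labels of $X,X'$. Then $u[Y]=u'[Y']=p$.

Define $\lambda(p)$ in $\mathfrak A$ as in Definition 2. It is a subset of $A'[Y']$, so it is finite, and it is definable with parameters in $K$. Hence $\lambda(p)\subseteq K$.

The owner of $Y$ does not satisfy $\mathsf{No}_{u,t}$, so $t[Y]\in\lambda(p)$. Thus $t[Y]$ is an algebraic member of $A'[Y']$. Copying leaves algebraic vertices unchanged, and therefore $t[X]=t[Y]\in A'[X']$. ∎

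*Proof of Lemma 7.* Consider the game that follows the prefix of $\psi^+$. At an existential quantifier Spoiler chooses an element of $\mathfrak B$, and at a universal quantifier an element of $\mathfrak A$. Duplicator answers in the other structure. She wins if the chosen pairs, together with the identity on $D$, form a partial homomorphism from $\mathfrak B$ to $\mathfrak A$. Since the matrix of $\psi^+$ is positive, it suffices to give her a winning strategy.

She answers elements of $D$ by themselves. We measure distances in the Gaifman graph of $\mathfrak B$ with $D$ deleted. In this graph the pieces form a forest.

The distance from the root of a piece $P(a)$ to any of its open ends is at least $L$. So a ball of radius $2^q$, whose diameter is less than $L$, meets only one topmost piece and some of its children.

*A strategy for one ball.* Duplicator answers a vertex of the topmost piece by its label. For each child $P(e^\circ)$, attached at an open end labelled $e$, she uses a winning strategy in the Ehrenfeucht–Fraïssé game between $(\mathfrak A,D_{e^\circ},e^\circ)$ and $(\mathfrak A,D_{e^\circ},e)$. One exists by (i). She answers a vertex of the child by applying this strategy to its label.

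These answers agree on joints and fix $D$. They preserve the $\mathsf{No}$ predicates. They also preserve every cell that meets the ball and has all its vertices chosen or in $D$, because such a cell lies in one of these pieces.

*Combining the balls.* Duplicator divides the chosen vertices outside $D$ into clusters. Each cluster is played in the ball of radius $2^q$ around its first vertex.

If Spoiler chooses a vertex of $\mathfrak B\setminus D$ in round $i$, it joins an existing cluster when it lies within distance $2^{q-i}$ of a member. Otherwise it starts a new cluster.

If Spoiler chooses $e\in\mathfrak A\setminus D$, Duplicator takes a seed $P(e^\circ)$ whose tree contains no chosen vertex outside $D$. She answers with its root, which starts a new cluster. The ball around this root meets no other piece. She plays in it as if the seed were a child attached at a vertex labelled $e$.

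By induction, after round $i$ distinct clusters are at distance greater than $2^{q-i}$. Every cluster stays within its ball. At the end, no cell contains vertices from two clusters. A cell with all its vertices in $D$ belongs to the core, and is fixed. So Duplicator wins. ∎

## 7 The undecidable prefixes

A prefix without the subsequence $\forall\forall\exists$ lies in $\exists^*$ or has the form $\exists^i\forall\exists^j\forall^k$. Hence every prefix outside the three decidable classes has one of
$$\forall\forall\exists,\qquad\forall\exists\exists\forall,\qquad\forall\exists\exists\exists$$
as a subsequence. Vacuous quantifiers can always be added, and membership in r.e. was shown in Section 5. So for part 2 of Theorem 2 it suffices to prove hardness for these three prefixes.

### 7.1 Two universal quantifiers

With two universal variables the tantum can express inequality. Take distinct actions $0,1,\mathsf{eq},\mathsf{nand},\mathsf f,\mathsf g,\mathsf h$, and put
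$$E\;=\;\langle\mathsf{eq}\;x\;x\;1\rangle!\emptyset\;\land\;\langle\mathsf{eq}\;x\;x'\;0\rangle(!\{x\}\land\,!\{x'\})\;\land\bigwedge_{i,j\in\{0,1\}}\langle\mathsf{nand}\;i\;j\;(1-ij)\rangle\top .$$
Consider the premises
$$\begin{aligned}
\phi_0&=\forall x\forall x'.\;E,\\
\phi_1&=\forall x\exists y\forall x'.\;E\land\langle\mathsf f\,x\,y\rangle\top,\\
\phi_2&=\forall x\exists y\exists z\forall x'.\;E\land\langle\mathsf f\,x\,y\rangle\top\land\langle\mathsf g\,x\,z\rangle\top,\\
\phi_3&=\forall x\forall x'\exists y.\;E\land\langle\mathsf h\,x\,x'\,y\rangle\top .
\end{aligned}$$
Their Skolem functions are, respectively, none, a unary $f$, two unary functions $f,g$, and a binary $h$.

**Lemma 8.** *Given a prenex first-order sentence $\chi$ in the signature of $\phi_i$, one can compute in polynomial time a sentence $\widehat\chi$ of quantified cathoristic logic such that $\phi_i\models\widehat\chi$ exactly when $\chi$ holds in every Skolem structure. If $\chi$ is existential, so is $\widehat\chi$.*

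*Proof.* Tantum constraints are imposed only at leaves, so every Skolem structure is coherent. In the corresponding simplest model, $\langle\mathsf{eq}\;v\;w\;j\rangle!\emptyset$ holds exactly when $j$ is the truth value of $v=w$. For $j=0$, this is because $\{v\}\cap\{w\}$ is empty exactly when $v\neq w$. The other paths give the truth table of nand and the graphs of the Skolem functions.

Write the matrix of $\chi$ using nand gates. Keep the prefix, and append an existential variable for each compound term, each equation and each gate. Tie each new variable to its arguments by the appropriate path formula, and use the action $1$ for the output. The resulting sentence holds in $\mathsf{simpl}(\phi_i,\mathfrak A)$ exactly when $\mathfrak A\models\chi$. Now apply Theorem 4. ∎

Take a monoid with generators $f,g$ and relations $l_j=r_j$, and two words $l,r$. Read words as compositions of functions, and let
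$$\chi\;=\;\exists x.\Big(l(0)=r(0)\;\lor\;\bigvee_j l_j(x)\neq r_j(x)\Big).$$
If $l=r$ in the monoid, then $\chi$ holds in every structure. Otherwise $\chi$ fails in the disjoint union of countably many copies of the monoid, acting by left multiplication, where $0$ names one of the identity elements.

By Lemma 8, entailment from $\phi_2$ is r.e.-hard. Writing $h(0,\cdot)$ for $f$ and $h(1,\cdot)$ for $g$ gives the same result for $\phi_3$. This settles $\forall\exists\exists\forall$ and $\forall\forall\exists$.

### 7.2 One universal quantifier

With a single universal variable the formula $E$ is not available. We use three Skolem functions to construct the natural numbers with successor and halving.

**Lemma 9.** *The following problem is r.e.-hard. Given a finite set $C$, an element $c_0\in C$ and a set of* legal *quadruples over $C$, decide that there is no $c:\mathbb N\to C$ such that $c(0)=c_0$ and $(c(n),c(n+1),c(2n),c(2n+1))$ is legal for every $n$.*

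*Proof.* Take a tiling problem with origin tile $\tau_0$. Let $\delta$ be the transition function of the minimal deterministic automaton for $0^*1^+0^*$. Its initial state $\sigma_0$ satisfies $\delta(\sigma_0,0)=\sigma_0$. In binary it accepts the numbers
$$N(i,j)=(2^{i+1}-1)2^j,\qquad i,j\geq0 .$$
We have $2N(i,j)=N(i,j+1)$, and the least accepted number above $2N(i,j)$ is $N(i+1,j)$.

Let $C$ consist of the pairs of a state and a tile, and let $c_0=(\sigma_0,\tau_0)$. A quadruple $((\sigma,\tau),(\sigma_1,\tau_1),(\sigma_2,\tau_2),(\sigma_3,\tau_3))$ is legal if:

- $\sigma_2=\delta(\sigma,0)$ and $\sigma_3=\delta(\sigma,1)$;
- when $\sigma$ is not accepting, $\tau_1=\tau$;
- when $\sigma$ is accepting, $\tau_2$ fits above $\tau$, and $\tau_3$ fits to the right of $\tau$.

In any solution, $c(n)$ carries the state reached on reading $n$, and the same tile as the least accepted number that is at least $n$. So placing the tile of $c(N(i,j))$ at $(i,j)$ gives a tiling with $\tau_0$ at the origin. Conversely, a tiling defines a solution by this same description. ∎

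Fix an instance of this problem. Regard $C$ as a set of actions, and take a further action $o$. The premise will have prefix $\forall x\exists y\exists z\exists w$, with Skolem functions $y=s(x)$, $z=b(x)$ and $w=d(x)$.

For words $u,u'$ of equal length, the *rule* $(u;t;u';A)$ is the formula $\langle\mathsf r\,u\,t\rangle\top\land\langle\mathsf r\,u'\rangle!A$, where $\mathsf r$ is an action reserved for that rule. Its contribution to coherence is exactly that, for all $a,a'$,
$$u[a]=u'[a']\quad\text{implies}\quad t[a]\in A[a'] .$$
We use the following rules, where $\kappa,\kappa'$ range over $C$.

| | Rules | Meaning, for all $a$ |
|---|---|---|
| R0 | $(x;z;o;\{o\})$ and $(x;w;o;\{c_0\})$ | $b(o)=o$ and $d(o)=c_0$ |
| R1 | $(wy;\,z;\,\kappa x;\,\{z\})$ | $d(a)\in C$ implies $b(s(a))=b(a)$ |
| R2 | $(wy\kappa';\,x;\,\kappa xw;\,\emptyset)$ | $d(a)\in C$ implies $d(s(a))\notin C$ |
| R3 | $(z;\,w;\,x;\,C\cup\{y\})$ | $d(a)\in C\cup\{s(b(a))\}$ |
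| R4 | $(y;\,w;\,x;\,C\cup\{z\})$ | $d(a)\in C\cup\{b(s(a))\}$ |
| R5 | $(xz;\,w;\,yw;\,C)$ | $d(a)=b(s(a))$ implies $d(s(a))\in C$ |

The matrix of the premise $\phi$ is the conjunction of these rules, the formula $\langle\mathsf{cell}\;x\;y\;z\;w\rangle\top$, and the formulae $\langle\mathsf{bad}\;\kappa_1\kappa_2\kappa_3\kappa_4\rangle\top$ for all illegal quadruples over $C$. Here $\mathsf{cell}$ and $\mathsf{bad}$ are new actions.

The conclusion $\psi$ says that, for some $v$, the quadruple
$$\big(d(b(v)),\;d(s^2(b(v))),\;d(v),\;d(s^2(v))\big)\tag{1}$$
is an illegal quadruple over $C$. It is an existentially quantified conjunction of $\mathsf{cell}$ paths and one $\mathsf{bad}$ path.

By Theorem 4, it remains to show that the instance has a solution exactly when some coherent Skolem structure has no such $v$.

Suppose we have such a structure, and put $a_n=s^n(o)$. We claim that $b(a_{2n})=a_n$ and $d(a_{2n})\in C$ for all $n$. For $n=0$ this is R0. Assume it for $n$. Then R1 gives $b(a_{2n+1})=a_n$, and R2 gives $d(a_{2n+1})\notin C$. By R3 and R4,
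$$a_{n+1}=d(a_{2n+1})=b(a_{2n+2}).$$
Finally R5 gives $d(a_{2n+2})\in C$, which proves the claim.

Put $c(n)=d(a_{2n})$. For $v=a_{4n}$, the quadruple (1) is $(c(n),c(n+1),c(2n),c(2n+1))$. So $c$ is a solution.

Conversely, let $c$ be a solution. Choose distinct actions $a_0=o,a_1,a_2,\dots$ outside $C$, and set
$$s(a_n)=a_{n+1},\qquad b(a_n)=a_{\lfloor n/2\rfloor},\qquad d(a_{2n})=c(n),\qquad d(a_{2n+1})=a_{n+1}.$$
On all other actions, let $s,b,d$ take the same values as on $o$. Rules R0–R5 hold by inspection.

Suppose (1) lies in $C^4$. If $v$ is not one of the $a_m$, we may replace it by $o$. From $d(v)\in C$ and $d(b(v))\in C$ we then get $v=a_{4n}$ for some $n$. So (1) is legal.

This settles $\forall\exists\exists\exists$, and completes part 2 of Theorem 2. ∎

## 8 Related work

### 8.1 Feature logics

The closest relatives of cathoristic logic are the feature logics. Smolka and Treinen [18] decide entailment for feature constraints with exact arities, and Hegner [11] unifies feature structures subject to Horn clauses. These systems can equate states, which cathoristic logic cannot, so Theorem 1 does not subsume their results. Neither system uses an upper bound on the permitted features as the antecedent of a rule.

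Treinen [21] allows variables to range over features. He shows that satisfiability of conjunctions of atomic constraints is NP-complete, and that the $\exists^*\forall^*\exists^*$ fragment of the first-order theory is undecidable. That language has negation and quantifies over trees as well. We know of no earlier prefix classification for quantified cathoristic logic.

### 8.2 Horn formulae

Our propagation follows Dowling and Gallier [7], and the construction of the address tree is multiset discrimination in the sense of Cai and Paige [3]. The additional ingredient is the bucket structure for the tantum. It lets many inclusion tests share one shrinking set without comparing every test with every assertion. The proof of Theorem 3 adapts McKinsey's classical argument [13].

### 8.3 Quantified conjunctive queries

Chen, Madelaine and Martin [5] show that entailment is decidable for relational sentences built from atoms, conjunction and both quantifiers, whatever their prefixes. Bova and Mogavero [2] place that problem in NP, and Chen [4] studies further classes in which entailment reduces to evaluation in canonical models. Theorem 2 shows how the picture changes when the tantum is present.

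### 8.4 Prefix classes and countermodels of finite width

The form of Theorem 2 is that of the classical decision problem [1]. The case $\exists^*\forall\exists\forall^*$ is, after Theorem 4, Rabin's decidable theory of one unary function [15]. The case $\exists^*\forall\exists\exists$ is not covered by the classical results, since even universal sentences with equality and two unary functions form an undecidable class [1].

Rudolph and Glimm [17] met the obstacle of infinitely many elements that cannot be duplicated, in deciding conjunctive queries for description logics with nominals, inverses and counting. We owe to them the idea of replacing such elements by limits that can be duplicated. Their setting has binary relations and existential queries. Ours has ternary cells, which need Lemma 4, and conclusions with arbitrary quantifier alternation, which need Lemma 7.

Feller, Lyon, Ostropolski-Nalewaja and Rudolph [9] describe the general method of combining two semi-decision procedures through countermodels of finite width. Lemma 9 is in the spirit of Robinson's origin-constrained tilings of the hyperbolic plane [16].

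## 9 Open problems

### 9.1 The complexity of $\exists^*\forall\exists\exists$

The saturation argument gives no explicit bound on the size of $D$, and so we obtain no complexity bound for this class. Is its entailment problem elementary?

### 9.2 Satisfiability

Our undecidability proofs use existential conclusions. If the conclusion is fixed to be $\bot$, more prefixes may be decidable. We have not classified them.

## A Omitted proofs

### A.1 Proof of Theorem 2, part 3

For a prefix in $\exists^*\forall^*$, the sentence $\mathsf{Coh}\land\neg\psi^*$ has polynomial size and uses only equality and constants. Replace the constants by existentially quantified variables. A sentence of pure equality with $m$ variables holds in an infinite set exactly when it holds in a set with $m$ elements. This can be checked in polynomial space.

For hardness, take a quantified Boolean formula, whose truth is PSPACE-complete [19]. Replace each Boolean variable by an equation $v=0$, quantify $v$ in the same way, and apply Lemma 8 to $\phi_0$.

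Satisfiability of first-order sentences with equality and one unary function is not elementary [1, Section 7.2]. Given such a sentence $\xi$, let $\xi'$ say that the set $\{v\mid f(v)\ne0\}$ is non-empty, closed under $f$, and a model of $\xi$.

If $\xi'$ is satisfiable, so is $\xi$. Conversely, take a countable model of $\xi$ and add a countably infinite set of new elements, including $0$, all mapped to $0$. This gives a countably infinite model of $\xi'$.

Hence $\xi$ is unsatisfiable exactly when $\neg\xi'$ holds in every Skolem structure. Lemma 8, applied to $\phi_1$ and a prenex form of $\neg\xi'$, reduces this in polynomial time to entailment from a premise with prefix $\forall\exists\forall$. ∎
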